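# The Sample Cost of Score Equivalence for Staged Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring function for staged trees is score-equivalent if it cannot tell apart two trees that represent the same distributions. Hughes, Strong and Shenvi showed that their BDepu score has this property. We determine how many observations the property costs in the worst case.

On square-free staged trees with at most $n$ paths, we ask two things of a score, each with probability $3/4$. It should prefer no refinement of the true staging. It should also detect a dependence of size $\delta\le 1/2$ between the first two events in the tree, when the first has two or three outcomes, none rare, and the second is binary.

Up to constant factors, this takes $\delta^{-2}$ observations if no invariance is imposed, $\delta^{-2}\log\log n$ under swap invariance, and $\max(n^{2/3}\delta^{-4/3},n^{1/2}\delta^{-2})$ under score equivalence. It takes $n\delta^{-2}$ for score-equivalent scores that use only the stage counts, as every Bayesian score does. The last lower bound already holds for stratified trees on binary variables, where it is exponential in the number of variables.

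## 1. Introduction

Staged trees describe a discrete process by an event tree whose nodes are grouped into stages with common transition probabilities. The stages are usually learned by comparing scores (Freeman and Smith, 2011). One model can have many trees, and Görgen and Smith (2018) introduced the swap and resize operators to move between them.

Observational data cannot separate two trees for the same model, so it is natural to ask that they score equally. Hughes et al. (2022) achieved this for square-free staged trees with the BDepu, a Bayesian Dirichlet score that spreads its prior mass uniformly over paths. It plays the role that the BDeu plays for Bayesian networks (Heckerman et al., 1995). They asked about the general properties of score-equivalent metrics, and suggested that any default choice of the imaginary sample size can behave badly.

Weaknesses of particular scores are well documented. The BDeu is sensitive to its imaginary sample size (Silander et al., 2007) and can prefer a larger model that fits no better (Suzuki, 2017). For staged trees, Collazo and Smith (2016) and Cremaschi et al. (2025) seek sparser stagings through the parameter prior and the structure prior respectively. One might hope that some such repair gives a score-equivalent score which avoids spurious stages and still sees plain dependencies.

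We show that every such repair has a high cost, and we find that cost up to constant factors. We call a score *parsimonious* if it is unlikely to prefer any refinement of the true staging. We call it *$\delta$-sensitive* if it is likely to detect a dependence of size $\delta$ in a $2\times2$ or $3\times2$ table, with no rare row, formed by the first two events. For square-free trees with at most $n$ paths, large $n$ and $\delta\le1/2$, the two properties can be combined from the following sample sizes onwards, and no earlier.

| Class of scores | Order of the sample size |
|---|---|
| Unrestricted, or using only stage counts | $\delta^{-2}$ |
| Invariant under swaps | $\delta^{-2}\log\log n$ |
| Score-equivalent | $\max(n^{2/3}\delta^{-4/3},\ n^{1/2}\delta^{-2})$ |
| Score-equivalent and using only stage counts | $n\delta^{-2}$ |

The last lower bound covers every score-equivalent Bayesian score, whatever its parameter and structure priors. On $k$ binary variables, a parsimonious score of this kind needs order $2^k$ observations to be sensitive to a fixed dependence between the first two. Without score equivalence, a number independent of $k$ is enough.

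The reason is that a dependence at the root of one tree becomes, in an equivalent tree, one of exponentially many ways to split a large stage. A score-equivalent score must judge both alike. This links the problem to distribution testing, and for the third row we adapt lower-bound constructions from that field and use a test of Diakonikolas and Kane (2016). The last row lies beyond the sample size at which the hypotheses can be tested, so it needs a different argument. There we give a coupling that turns pure noise into the stage counts of a real dependence.

Section 2 fixes notation. Section 3 proves the lower and upper bounds, which are collected in Theorem 3.10. Section 4 applies them to the BDepu, and Section 5 discusses their scope.

## 2. Staged Trees

An *event tree* on a finite set $\Omega$ is a rooted tree whose root-to-leaf paths are identified with the elements of $\Omega$. Its non-leaf nodes are called *situations*. Each has at least two outgoing edges, which are numbered. The *level* of a situation is its distance from the root.

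A *staged tree* $\mathcal S$ is an event tree with a partition of its situations into *stages*. The situations in a stage $u$ have the same number $r_u$ of edges and share a positive probability vector $\theta_u$. Multiplying along paths gives a distribution on $\Omega$. The *model* $\mathcal M(\mathcal S)$ is the set of all such distributions. Each parameter is a ratio of two probabilities, so the model has dimension
$$d(\mathcal S)=\sum_u(r_u-1).$$
Like Hughes et al. (2022), we take all trees to be *square-free*, meaning that no path meets a stage twice. A *refinement* of $\mathcal S$ is obtained by splitting some of its stages, keeping the event tree and the edge numbering.

Two staged trees on $\Omega$ are *statistically equivalent* if their models are equal. A *swap* acts at a situation whose children all lie in one stage, and exchanges the order of these two steps. Let $\Lambda_{uk}\subseteq\Omega$ be the set of paths that use the $k$th edge of a situation in $u$. A swap leaves every $\Lambda_{uk}$ unchanged. The only *resize* we need contracts a subtree of singleton stages into a single situation, or reverses such a contraction.

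The data $\mathcal D\in\Omega^N$ are $N$ independent observations. The *stage counts* $N_{uk}$ are the numbers of observations in the sets $\Lambda_{uk}$. With $N_u=\sum_kN_{uk}$, the supremum of the log-likelihood is
$$\ell(\mathcal S)=\sum_u\ell_u,\qquad \ell_u=\sum_kN_{uk}\log\frac{N_{uk}}{N_u},$$
where terms with $N_{uk}=0$ are zero.

**Definition 2.1 (Scores).** A *score* is any real function $\sigma(\mathcal S,\mathcal D)$, with larger values preferred. It is:

- *score-equivalent* if, for every $\mathcal D$, it is equal on statistically equivalent trees;
- *swap-invariant* if, for every $\mathcal D$, it is unchanged by swaps;
- *count-based* if, for every $\mathcal S$, it depends on $\mathcal D$ only through the stage counts of $\mathcal S$.

A score need not decompose over stages. It may depend on the names of the outcomes, on $N$, and on the quantities $n$ and $\delta$ below. The likelihood is $\prod_{u,k}\theta_{uk}^{N_{uk}}$, so penalised likelihoods such as the BIC are count-based. So is every *Bayesian score*, by which we mean the logarithm of a structure prior times a marginal likelihood.

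The BDepu with imaginary sample size $\alpha$ is the marginal likelihood $\prod_u\mathrm{BD}_u$, where
$$\mathrm{BD}_u=\frac{\Gamma(a_u)}{\Gamma(a_u+N_u)}\prod_k\frac{\Gamma(a_{uk}+N_{uk})}{\Gamma(a_{uk})},\qquad a_{uk}=\frac{\alpha|\Lambda_{uk}|}{|\Omega|},\quad a_u=\sum_ka_{uk}.$$
The main theorem of Hughes et al. (2022) states that it is score-equivalent.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write TV, KL and $\chi^2$ for total variation distance and the two usual divergences. We use $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ and $4\,\mathrm{TV}^2\le\chi^2$.

## 3. The Cost of Score Equivalence

### 3.1. Parsimony and Sensitivity

Fix $n$, $N$ and $0<\delta\le1/2$. Our two requirements are finite-sample relatives of local consistency (Chickering, 2002).

**Definition 3.1 (Parsimonious).** A score is *parsimonious* if, for every $\mathcal S$ with at most $n$ paths and every $p\in\mathcal M(\mathcal S)$,
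$$\mathbb P_p\big(\sigma(\mathcal S',\mathcal D)>\sigma(\mathcal S,\mathcal D)\text{ for some refinement }\mathcal S'\text{ of }\mathcal S\big)\le\tfrac14 .$$

**Definition 3.2 (Sensitive).** Suppose that the root of $\mathcal S^0$ has two or three children, and that these form a stage with two edges. Let $\mathcal S^1$ split this stage into singletons. We call $(\mathcal S^0,\mathcal S^1)$ a *root pair*, and write $X$ and $Y\in\{-1,1\}$ for the first and second edges taken.

A distribution $p\in\mathcal M(\mathcal S^1)$ is *$\delta$-dependent* if $p(X=x)\ge1/10$ for all $x$, and two of the numbers $p(Y=1\mid X=x)$ differ by at least $\delta$. A score is *$\delta$-sensitive* if, for every root pair with at most $n$ paths and every $\delta$-dependent $p$,
$$\mathbb P_p\big(\sigma(\mathcal S^1,\mathcal D)>\sigma(\mathcal S^0,\mathcal D)\big)\ge\tfrac34 .$$

The dependence in question is visible in a table with at most six cells.

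**Lemma 3.1.** *The empirical covariance of two indicators differs from the true one by less than $\delta/40$, except with probability at most $\varepsilon_N=6\exp(-N\delta^2/7200)$. If $p$ is $\delta$-dependent, then $|\mathrm{Cov}_p(1_{X=x},1_{Y=1})|\ge\delta/20$ for some $x$, and*
$$\mathbb P_p\big(\ell(\mathcal S^1)-\ell(\mathcal S^0)\ge N\delta^2/800\big)\ge1-\varepsilon_N .$$

*Proof.* For the first claim, apply Hoeffding's inequality with deviation $\delta/120$ to the three frequencies involved. For the second, some $p(Y=1\mid X=x)$ is at least $\delta/2$ away from $p(Y=1)$, and $p(X=x)\ge1/10$.

Finally, $\ell(\mathcal S^1)-\ell(\mathcal S^0)$ is $N$ times the empirical mutual information of $X$ and $Y$. By Pinsker's inequality, this information is at least twice the squared empirical covariance. ∎

### 3.2. Two Orderings of One Process

Let $\Omega=\mathcal W\times\{-1,1\}$, with coordinates $W$ and $Y$. Let $f$ be a function on $\mathcal W$ with two or three values, each taken at least twice, and put $X=f(W)$. We define four staged trees, in each of which the root is a stage by itself.

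| Tree | Order of events | Stages below the root |
|---|---|---|
| $\mathcal R$ | $W,Y$ | one stage for $Y$ |
| $\mathcal R_f$ | $W,Y$ | one stage for $Y$ per fibre of $f$ |
| $\mathcal S^0_f$ | $X,Y,W$ | one stage for $Y$; one stage for $W$ per value of $X$ |
| $\mathcal S^1_f$ | $X,Y,W$ | one stage for $Y$ and one for $W$ per value of $X$ |

In the last two trees, the situation $(x,y)$ has one edge for each $w\in f^{-1}(x)$. Thus $\mathcal R_f$ is a refinement of $\mathcal R$, and $(\mathcal S_f^0,\mathcal S_f^1)$ is a root pair. The tree $\mathcal R$ does not depend on $f$.

**Lemma 3.2.** *We have $\mathcal M(\mathcal S^0_f)=\mathcal M(\mathcal R)$ and $\mathcal M(\mathcal S^1_f)=\mathcal M(\mathcal R_f)$. Hence, for a score-equivalent score, the event that $\mathcal S^1_f$ outscores $\mathcal S^0_f$ is contained in*
$$F=\{\mathcal D:\text{some refinement of }\mathcal R\text{ outscores }\mathcal R\}.$$

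*Proof.* The distributions of $\mathcal S_f^1$ are $a(x)\,b(y\mid x)\,e(w\mid x)$ with $x=f(w)$. The product $a(x)e(w\mid x)$ ranges over all positive distributions on $\mathcal W$, which gives $\mathcal M(\mathcal R_f)$. If $b$ does not depend on $x$, we obtain $\mathcal M(\mathcal R)$. ∎

Both equivalences are elementary. One swaps at each child of the root, and then resizes the steps $X$ and $W$ into one.

Our main instance uses the paired perturbation of Paninski (2008). Let $L=\lfloor n/4\rfloor\ge2$ and
$$W=(Z,B)\in\{1,\dots,L\}\times\{-1,1\}.$$
For $z\in\{-1,1\}^L$, put
$$f_z(j,b)=z_jb,\qquad p_z(j,b,y)=\frac{1+\delta z_jby}{4L}.\tag{1}$$
We abbreviate the subscript $f_z$ to $z$. The uniform distribution $p_0$ lies in $\mathcal M(\mathcal R)$, and $p_z$ is $\delta$-dependent for $(\mathcal S^0_z,\mathcal S^1_z)$.

### 3.3. Lower Bounds

We begin with swaps, which cost very little.

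**Lemma 3.3.** *Let $n\ge4$. A parsimonious, $\delta$-sensitive score has $N\delta^2\ge\log2$. If it is swap-invariant, then $N\delta^2\ge\log(k+1)$, where $k=\lfloor\frac12\log_2n\rfloor$.*

*Proof.* On $\Omega=\{-1,1\}^{2k}$, let $\mathcal I$ be the tree with one stage per variable. Let $\mathcal I_j$ split the stage of variable $2j$ according to the value of variable $2j-1$. In both trees, swaps move variable $2j-1$ to the root and then move variable $2j$ directly below it. The result is a root pair for which
$$q_j(\omega)=4^{-k}(1+\delta\omega_{2j-1}\omega_{2j})$$
is $\delta$-dependent.

Consider the event that some $\mathcal I_j$ outscores $\mathcal I$. It has probability at most $1/4$ for uniform data, and at least $3/4$ under $k^{-1}\sum_jq_j^{\otimes N}$. Therefore
$$1\le\chi^2=\frac{(1+\delta^2)^N-1}{k},$$
which gives the second claim. The same argument with $k=1$ uses no swaps and gives the first. ∎

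Full score equivalence makes the number of competing splits exponential in $n$. The second half of the next proof adapts the heavy-and-light construction from closeness testing (Batu et al., 2013; Valiant, 2011; Chan et al., 2014), in a randomised form like that of Diakonikolas and Kane (2016).

**Lemma 3.4.** *For $n$ above an absolute constant, a score-equivalent, parsimonious and $\delta$-sensitive score has*
$$N\ge c\max\big(n^{2/3}\delta^{-4/3},\ n^{1/2}\delta^{-2}\big).$$

*Proof.* In instance (1), the event $F$ has probability at most $1/4$ under $p_0^{\otimes N}$. By Lemma 3.2, it has probability at least $3/4$ under the uniform mixture of the $p_z^{\otimes N}$. For independent uniform $z$ and $z'$, this gives
$$2\le1+\chi^2=\mathbb E\Big(1+\frac{\delta^2\langle z,z'\rangle}{L}\Big)^N\le\cosh\Big(\frac{N\delta^2}{L}\Big)^L\le\exp\Big(\frac{N^2\delta^4}{2L}\Big).$$
Hence $N\ge\sqrt L/\delta^2$.

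Now put $m=\lfloor n/2\rfloor$. If $N>m/4$, the bound just proved gives $N^3\ge mL/(4\delta^4)$, and we are done. Otherwise let $\rho=2N/m\le1/2$ and $\mathcal W=\{1,\dots,m\}$.

Choose the values $f(w)$ independently, equal to $0$ with probability $\rho$ and to each of $\pm1$ with probability $(1-\rho)/2$. Give $w$ the weight $\lambda_w=1$ if $f(w)=0$, and $\lambda_w=\rho$ otherwise. With $\lambda=\sum_w\lambda_w$, define
$$p_f(w,y)=\frac{\lambda_w(1+\delta f(w)y)}{2\lambda},\qquad q_f(w,y)=\frac{\lambda_w}{2\lambda}.$$
We always have $q_f\in\mathcal M(\mathcal R)$.

The three fibres have expected weights $2N$, $(1-\rho)N$ and $(1-\rho)N$, each at least one sixth of their sum. The variance of each weight is at most its mean. Since $N\ge\sqrt L$, Chebyshev's inequality shows that, with probability $1-o(1)$ as $n\to\infty$, we have $\lambda\ge2N$ and every fibre has weight at least $\max(2,\lambda/10)$. In that case Lemma 3.2 applies and $p_f$ is $\delta$-dependent.

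Draw $f$, and then draw a Poisson($\lambda$) number of observations from either $p_f$ or $q_f$. Record the list of $Y$-values seen at each $w$. From this record, we can put the observations in random order and ask whether there are at least $N$ of them and the first $N$ lie in $F$. This has probability at least $3/4-o(1)$ in the first experiment and at most $1/4$ in the second. For large $n$, the two records are therefore at total variation distance at least $1/3$.

In each experiment the $m$ lists are independent, and the length $\nu$ of a list has the same law in both. Let $\pi_k=\mathbb P(f(w)\ne0\mid\nu=k)$. Then
$$\pi_k\le\frac{e^{-\rho}\rho^k}{\rho e^{-1}}\le e\rho^{k-1},\qquad \mathbb P(\nu=k)\,\pi_k\le\frac{\rho^k}{k!}.$$
Given $\nu=k$, the list is uniform in the second experiment. In the first it has density $1+\pi_k(g_k-1)$ relative to the uniform law, where
$$g_k(y)=\tfrac12\prod_{i=1}^k(1+\delta y_i)+\tfrac12\prod_{i=1}^k(1-\delta y_i).$$
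Under the uniform law, $\mathbb E(g_k-1)^2=\sum_{i\ge1}\binom{k}{2i}\delta^{4i}$. This is zero for $k\le1$ and at most $2^k\delta^4$ in general. The $\chi^2$ divergence for one list is thus at most
$$e\delta^4\sum_{k\ge2}\frac{2^k\rho^{2k-1}}{k!}\le e^3\rho^3\delta^4 .$$
By independence, $1+\frac49\le\exp(e^3m\rho^3\delta^4)=\exp(8e^3N^3\delta^4/m^2)$, as required. ∎

Beyond this sample size, a test can see the dependence in the full data. A count-based score sees less. We now show that, while $N\delta^2$ is small compared with $n$, one can choose $z$ after observing pure noise so that the stage counts look as if they came from $p_z$.

In instance (1), write the observations as $(Z_i,B_i,Y_i)$, and let $\mathbf Z$ and $\mathbf B$ be the sequences of first and second coordinates. Put
$$X_i=z_{Z_i}B_i,\qquad U_i=X_iY_i,\qquad T_x=\#\{i:X_i=x,\ U_i=1\},\qquad T=(T_{-1},T_1).$$
The tuple $(z,\mathbf Z,\mathbf B,T)$ determines the table of $(X,Y)$ and the counts of $W$. It therefore determines all stage counts of $\mathcal S_z^0$ and $\mathcal S_z^1$.

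**Lemma 3.5.** *Let $\tau=N\delta^2/L$. There is a random pair $(z,\mathcal D)$ with $\mathcal D\sim p_0^{\otimes N}$ such that the law of $(z,\mathbf Z,\mathbf B,T)$ is within total variation distance $C\tau^{1/32}$ of its law when $z$ is uniform and $\mathcal D\sim p_z^{\otimes N}$.*

*Proof.* We may assume that $\tau$ is below a small absolute constant.

*Step 1: choosing $z$.* Draw $\mathcal D\sim p_0^{\otimes N}$. Call $I_j=\{i:Z_i=j\}$ a block, and let $m_j=|I_j|$. Step 2 specifies numbers $\eta_j\in[0,3/4]$ that depend only on $\mathbf Z$. Given $\mathcal D$, draw the $z_j$ independently with
$$\mathbb P(z_j=\pm1\mid\mathcal D)=\frac12\Big(1\pm\eta_j\operatorname{sgn}\sum_{i\in I_j}B_iY_i\Big),$$
where $\operatorname{sgn}0=0$. Given $(\mathbf Z,\mathbf B)$, the pairs $(z_j,(U_i)_{i\in I_j})$ are then independent, with probability mass functions
$$2^{-m_j-1}\Big(1+\eta_j\operatorname{sgn}\sum_{i\in I_j}U_i\Big).$$
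Consequently, given $\mathbf Z$, the pair $(z,\mathbf B)$ is uniform and independent of $U$.

The conditional law of $U$ can be generated as follows. Take independent fair signs $\xi_i$. Mark each block $j$ independently with probability $\eta_j$. In every marked block whose sum is negative, reverse all signs.

Let $\mu(m)=\mathbb E|\xi_1+\dots+\xi_m|$. Hölder's inequality and the fourth moment bound $3m^2$ give $\mu(m)\ge\sqrt{m/3}$. By symmetry within a block,
$$\beta_i:=\mathbb E(U_i\mid\mathbf Z)=\eta_j\,\mu(m_j)/m_j\qquad(i\in I_j).$$

In the target experiment $(z,\mathbf Z,\mathbf B)$ has the same law, while $U$ is replaced by independent signs $U_i'$ of mean $\delta$. Let $T'$ be the statistic computed from $U'$.

*Step 2: matching the means.* We construct an event $E$, determined by $\mathbf Z$, with $\mathbb P(E^c)\le2\tau^{1/4}$. Outside $E$ we put $\eta_j=0$. On $E$ we arrange that $\sum_i\beta_i=\delta N$. We also couple $U$ and $U'$, independently of $(z,\mathbf B)$, so that $\Delta_i=U_i-U_i'$ satisfies
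$$\mathbb E\Big(\sum_i\Delta_i\Big)^2+\sum_i\mathbb E\Delta_i^2\le C\tau^{1/8}N\tag{2}$$
conditionally on $\mathbf Z$. Since the means match, the first term is a variance.

*Case 1: $\delta^2\le\sqrt\tau$.* Let $q=\sum_jm_j^2/N$. Then
$$\mathbb E(\delta^2q)\le\delta^2(1+N/L)\le2\sqrt\tau,$$
so $E=\{\delta^2q\le\tau^{1/4}\}$ has the required probability. Hölder's inequality gives $\sum_j\sqrt{m_j}\ge N/\sqrt q$. On $E$, give every block the value
$$\eta=\frac{\delta N}{\sum_j\mu(m_j)}\le\delta\sqrt{3q}\le\sqrt3\,\tau^{1/8}.$$
Independently for each $i$, set $U_i'=1$ with probability $\delta$, and $U_i'=\xi_i$ otherwise. Then $\mathbb E\Delta_i^2\le4(\eta+\delta)$. Independence between blocks and between observations gives, respectively,
$$\operatorname{Var}\sum_i(U_i-\xi_i)\le4\eta N,\qquad\operatorname{Var}\sum_i(U_i'-\xi_i)\le4\delta N.$$
As $\delta\le\tau^{1/4}$, this proves (2).

*Case 2: $\delta^2>\sqrt\tau$.* Now $N/L<\sqrt\tau$. Let $N_2$ be the number of observations in blocks of size at least two. Its mean is at most $N^2/L$, so we may take $E=\{N_2\le\tau^{1/4}N\}$.

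On $E$, put $\eta_j=\delta N/(N-N_2)\le3/4$ for blocks of size one, and $\eta_j=0$ for the others. The $U_i$ are then independent, and $\sum_i|\beta_i-\delta|=2\delta N_2\le N_2$. Couple the pairs $(U_i,U_i')$ independently so that they differ with probability $|\beta_i-\delta|/2$. Each term on the left of (2) is then at most $2N_2$, which again proves (2).

For the rest of the proof, condition on $\mathbf Z\in E$. We have
$$T_x-T_x'=\frac14\Big(\sum_i\Delta_i+x\sum_iX_i\Delta_i\Big).$$
The $X_i$ are independent fair signs, independent of the $\Delta_i$. So (2) yields
$$\mathbb E\|T-T'\|_1\le C\tau^{1/16}\sqrt N.\tag{3}$$

*Step 3: smoothing.* We turn (3) into a total variation bound by a standard smoothing argument; compare Röllin and Ross (2015). Write $\mathrm{dist}(T,T')$ for the total variation distance between the laws of $(z,\mathbf B,T)$ and $(z,\mathbf B,T')$. Let $H$ be uniform on $\{0,\dots,K-1\}^2$ and independent of everything else. Comparing two translates of this square gives
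$$\mathrm{dist}(T+H,T'+H)\le\mathbb E\|T-T'\|_1/K.\tag{4}$$

Let $J$ be the set of observations in unmarked blocks in Case 1, and in blocks of size one in Case 2. In Case 1, Markov's inequality gives $|J|\ge N/2$ except with probability at most $2\eta$. In Case 2 this inequality always holds.

Given $J$ and the signs outside it, the $U_i$ with $i\in J$ are independent and have a common mean in $[0,3/4]$. Given also $(z,\mathbf B)$, the coordinates $T_x$ are therefore independent shifted binomials. They have $J_x=\#\{i\in J:X_i=x\}$ trials and success probability in $[1/2,7/8]$.

By unimodality, shifting such a binomial by one changes its law by its largest atom, which is at most $C(J_x+1)^{-1/2}$. Given $J$, the variable $J_x$ is binomial with parameters $|J|$ and $1/2$, so $\mathbb E(J_x+1)^{-1}\le2/(|J|+1)$. It follows that
$$\mathrm{dist}(T,T+H)\le C\tau^{1/8}+C(K-1)/\sqrt N.\tag{5}$$
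The same bound holds for $T'$, with $J$ the set of all observations.

Take $K=\lceil\tau^{1/32}\sqrt N\rceil$. Then (3), (4) and (5) give $\mathrm{dist}(T,T')\le C\tau^{1/32}$. Averaging over $\mathbf Z$ and adding $\mathbb P(E^c)$ completes the proof. ∎

**Lemma 3.6.** *Every count-based, score-equivalent score satisfies*
$$\mathbb P_{p_0}(\text{some }\mathcal R_z\text{ outscores }\mathcal R)\ \ge\ 2^{-L}\sum_z\mathbb P_{p_z}(\mathcal S_z^1\text{ outscores }\mathcal S_z^0)-C\Big(\frac{N\delta^2}{L}\Big)^{1/32}.$$
*If it is parsimonious and $\delta$-sensitive, then $N\ge cn\delta^{-2}$.*

*Proof.* Since the score is count-based, $(z,\mathbf Z,\mathbf B,T)$ determines whether $\mathcal S^1_z$ outscores $\mathcal S^0_z$. For the pair in Lemma 3.5, this event has probability at least the right-hand side. When it occurs, $\mathcal R_z$ outscores $\mathcal R$ by Lemma 3.2. The data in that pair have law $p_0^{\otimes N}$, which proves the inequality.

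Parsimony and sensitivity then force $C(N\delta^2/L)^{1/32}\ge1/2$. ∎

If $n=2^k$, we can replace $Z$ by its $k-2$ binary digits. All four trees become complete binary trees, with each stage confined to one level. Their models are unchanged, and $(z,\mathbf Z,\mathbf B,T)$ still determines their stage counts. Lemma 3.6 thus holds even when all our requirements, including score equivalence, are imposed only on stratified binary trees.

### 3.4. Matching Upper Bounds

**Lemma 3.7.** *There is a parsimonious count-based score that is $\delta$-sensitive whenever $N\ge C\delta^{-2}$. There is a parsimonious, count-based and score-equivalent score that is $\delta$-sensitive whenever $N\ge Cn\delta^{-2}$.*

*Proof.* Let $e_i$ be the number of edges leaving level $i$. Give a situation $s$ at level $i$ the weight $w_s=2^{i+2}e_i$, and put $w(u)=\sum_{s\in u}w_s$. Define
$$\sigma_1(\mathcal S,\mathcal D)=\ell(\mathcal S)+\sum_u(|u|-1)\,w(u).\tag{6}$$

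Suppose $p\in\mathcal M(\mathcal S)$. Let $K_s$ be the number of visits to $s$ times the KL divergence of its empirical transition vector from the true one. Since $\mathrm{KL}\le\chi^2$, the mean of $K_s$ is less than the number of edges of $s$. By Markov's inequality, $K_s\le w_s$ for all non-root situations, except with probability at most $\sum_{i\ge1}2^{-i-2}=1/4$.

The root is a singleton stage and cannot be split. Splitting another stage $u$ into two or more parts $u_j$ raises $\ell$ by at most $\sum_{s\in u}K_s$. It lowers the second term of (6) by
$$\sum_j(|u|-|u_j|)\,w(u_j)\ge w(u).$$
Hence $\sigma_1$ is parsimonious. In a root pair $e_1\le6$, so the split lowers the second term by at most $288$. Lemma 3.1 gives sensitivity.

For the second claim take
$$\sigma_2(\mathcal S,\mathcal D)=\ell(\mathcal S)-4n\,d(\mathcal S).\tag{7}$$
Both terms depend on $\mathcal S$ only through its model. Let $p\in\mathcal M(\mathcal S)$, and let $\hat p$ be the empirical distribution on $\Omega$. No refinement raises $\ell$ by more than $N\,\mathrm{KL}(\hat p\,\|\,p)$. This quantity has mean less than $n$, so it is at most $4n$ with probability at least $3/4$.

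A proper refinement raises $d$ by at least one, which gives parsimony. In a root pair $d$ rises by at most two, and Lemma 3.1 gives sensitivity. ∎

To match Lemma 3.4, we need one test that serves every tree of a given model. Call a non-empty proper subset $A\subset\Omega$ *free* for a model $\mathcal M$ if, for all $p\in\mathcal M$ and $t>0$, multiplying $p$ by $t$ on $A$ and normalising gives a member of $\mathcal M$.

For a root pair, the events $\{X=x\}$ and $\{Y=1\}$ are free for $\mathcal M(\mathcal S^0)$, because reweighting them changes only the parameter of the first or second stage. Each $\{X=x\}$ is also independent of $\{Y=1\}$ throughout that model.

The next proof uses a derivative criterion for factoring multilinear polynomials; see Shpilka and Volkovich (2010).

**Lemma 3.8.** *The free events of a staged tree model $\mathcal M$ can be partitioned into classes $\mathcal A_1,\dots,\mathcal A_h$ such that:*

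1. *the vectors $V_i=(1_A)_{A\in\mathcal A_i}$ are mutually independent under every $p\in\mathcal M$;*
2. *two free events that are independent under every $p\in\mathcal M$ lie in different classes.*

*Proof.* Choose a tree for $\mathcal M$, and let $\theta$ list $d(\mathcal S)$ independent coordinates for its parameters. Take one variable $t_A$ for each free event, and consider
$$G(t)=\sum_\omega p_\theta(\omega)\prod_{A\ni\omega}t_A$$
as a polynomial over the field $\mathbb R(\theta)$. It has degree one in each variable. In its factorisation $G=G_1\cdots G_h$ into irreducibles, each variable therefore occurs in exactly one factor. This defines the classes.

Since $G(\mathbf 1)=1$, we may normalise so that each $G_i(\mathbf 1)=1$. Then $G_i$ is obtained from $G$ by setting the other variables to one, so it is the generating function of $V_i$. The factorisation is thus a polynomial identity in $(\theta,t)$, which proves the first property.

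Suppose that $A$ and $A'$ are independent throughout $\mathcal M$. They are distinct, since all distributions in $\mathcal M$ are positive. For positive $t$, reweighting $p_\theta$ on each free event in turn stays in $\mathcal M$. Under the resulting distribution, the covariance of $1_A$ and $1_{A'}$ is
$$t_At_{A'}\,\frac{G\,\partial_A\partial_{A'}G-\partial_AG\,\partial_{A'}G}{G^2},$$
so the numerator vanishes identically.

If both events were in class $i$, cancelling the other factors would give
$$G_i\,\partial_A\partial_{A'}G_i=\partial_AG_i\,\partial_{A'}G_i.$$
The irreducible polynomial $G_i$ would then divide one of the two non-zero factors on the right. This is impossible, because each lacks a variable that occurs in $G_i$. ∎

We use the following theorem of Diakonikolas and Kane (2016). For $a\ge b$, there is a randomised test that uses
$$O\big(\max(a^{2/3}b^{1/3}\epsilon^{-4/3},\ (ab)^{1/2}\epsilon^{-2})\big)$$
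observations from a distribution on an $a\times b$ table. With error probability at most $1/3$, it distinguishes product distributions from those at $\ell_1$ distance more than $\epsilon$ from every product distribution.

**Lemma 3.9.** *Let $n\ge16$. A parsimonious, $\delta$-sensitive, swap-invariant score exists if $N\ge C\delta^{-2}\log\log n$. A score-equivalent one exists if $N\ge C\Phi$, where $\Phi=\max(n^{2/3}\delta^{-4/3},n^{1/2}\delta^{-2})$.*

*Proof.* Suppose we have tests $\phi_{\mathcal S}(\mathcal D)\in\{0,1\}$ with two properties:

- $\mathbb P_p(\phi_{\mathcal S}=1)\le1/8$ for every $p\in\mathcal M(\mathcal S)$;
- $\mathbb P_p(\phi_{\mathcal S^0}=1)\ge7/8$ for every root pair and every $\delta$-dependent $p$.

Put $\sigma(\mathcal S,\mathcal D)=-d(\mathcal S)-3\phi_{\mathcal S}(\mathcal D)$. If $\phi_{\mathcal S}=0$, no refinement outscores $\mathcal S$. If $\phi_{\mathcal S^0}=1$ and $\phi_{\mathcal S^1}=0$, then $\mathcal S^1$ outscores $\mathcal S^0$. So $\sigma$ is parsimonious and $\delta$-sensitive. It remains to construct tests with the required invariance.

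*Swap invariance.* Call a stage *full* if every path meets it. In a square-free tree, a path can be generated by drawing one edge for each stage, independently and in advance. The edges taken at the full stages are therefore mutually independent. In particular, there are at most $\log_2n$ full stages.

Reject if the indicators of some $\Lambda_{uk}$ and $\Lambda_{u'k'}$ have empirical covariance above $\delta/40$ in absolute value, where $u\ne u'$ are full stages with at most three edges. This test is unchanged by swaps. It examines at most $9(\log_2n)^2$ covariances, which for $\mathcal S^0$ include those between $X$ and $Y$. Lemma 3.1 and a union bound give both properties.

*Score equivalence.* Fix a partition as in Lemma 3.8 for each model $\mathcal M$. If $h\le1$, then $\mathcal M$ is not the smaller model of any root pair, and we never reject.

Otherwise let $V_i$ take $v_i\ge2$ values. Independence gives $\prod_iv_i\le n$, so $v_iv_j\le4n/2^h$ for $i\ne j$. Run the independence test on each pair $(V_i,V_j)$ with $\epsilon=\delta/40$. Reduce its error to $1/(16h^2)$ by a majority vote over $O(\log h)$ repetitions, and reject if any pair is rejected. With fresh observations for each run, the total number needed is
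$$O\big(h^2\,2^{-h/2}\log h\cdot\Phi\big)=O(\Phi).$$
Under any $p\in\mathcal M$, the rejection probability is at most $1/16$.

Now let $\mathcal M=\mathcal M(\mathcal S^0)$, let $p$ be $\delta$-dependent, and take $x$ from Lemma 3.1. By Lemma 3.8, the events $\{X=x\}$ and $\{Y=1\}$ lie in different classes $i$ and $j$. A covariance of indicators changes by at most $3/2$ times the $\ell_1$ distance between distributions. So the law of $(V_i,V_j)$ is at distance at least $\delta/30$ from every product, and we reject with probability at least $15/16$.

Finally, set $\phi_{\mathcal S}(\mathcal D)=1$ when the test for $\mathcal M(\mathcal S)$ rejects $\mathcal D$ with probability at least $1/2$. This removes the randomisation and at most doubles each error. The resulting test depends only on the model. ∎

**Theorem 3.10.** *There are absolute constants $c,C,n_0>0$ such that the following holds for square-free staged trees with at most $n\ge n_0$ paths and for $0<\delta\le1/2$. In each class below, no score is both parsimonious and $\delta$-sensitive if $N\le c\Psi$, and some score is both if $N\ge C\Psi$.*

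- *(a) All scores, or all count-based scores: $\Psi=\delta^{-2}$.*
- *(b) Swap-invariant scores: $\Psi=\delta^{-2}\log\log n$.*
- *(c) Score-equivalent scores: $\Psi=\max(n^{2/3}\delta^{-4/3},n^{1/2}\delta^{-2})$.*
- *(d) Score-equivalent, count-based scores: $\Psi=n\delta^{-2}$.*

*Proof.* The lower bounds are Lemma 3.3 for (a) and (b), Lemma 3.4 for (c), and Lemma 3.6 for (d). The upper bounds are Lemma 3.7 for (a) and (d), and Lemma 3.9 for (b) and (c). ∎

## 4. Analysing the BDepu

We have not optimised the constants above. The conflict nevertheless appears in small samples.

**Example 1 (Twenty observations of noise).** Take $L=4096$ in instance (1), corresponding to fourteen binary variables. Draw $N=20$ uniform observations, and let $a$ of them have $Y=1$. With probability above $0.94$, the $Z_i$ are distinct and $5\le a\le15$.

In that case choose $z$ with $z_{Z_i}=B_iY_i$. Then $X=Y$ in all twenty observations. With $\alpha=4$, the BDepu favours $\mathcal S^1_z$ over $\mathcal S^0_z$ by a factor above $2900$ (see Appendix A). This is a reasonable response to a diagonal $2\times2$ table. Score equivalence forces it to favour the spurious refinement $\mathcal R_z$ over $\mathcal R$ by the same factor.

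This failure persists at every subexponential sample size that tends to infinity.

**Corollary 4.1.** *Fix $\alpha>0$. Let $n=4L$ and $N$ tend to infinity with $\log N=o(n)$. For uniform data, with probability tending to one, the BDepu prefers some $\mathcal R_z$ to $\mathcal R$. The same holds for the BIC.*

*Proof.* The hyperparameters for $Y$ are $\alpha/4$ in $\mathcal S^1_z$ and $\alpha/2$ in $\mathcal S^0_z$, whatever the value of $L$. By Stirling's formula, the difference of the log scores is
$$\ell(\mathcal S_z^1)-\ell(\mathcal S_z^0)+O(\log N),$$
uniformly in the data. The BIC difference has the same form.

Choose $\delta$ so that $N\delta^2=\sqrt{\min(L,N)\log N}$. Then $\delta\to0$, $N\delta^2/\log N\to\infty$ and $N\delta^2/L\to0$. By Lemma 3.1, the right-hand side of Lemma 3.6 tends to one. ∎

A structure prior can repair this. Its efficiency depends on whether it must treat equivalent trees alike.

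**Corollary 4.2.** *Let $n\ge n_0$ and $0<\delta\le1/2$. Combine the BDepu with a positive structure prior, which may depend on $n$ and $N$.*

1. *If $N\delta^2\ge C\log(nN)$, some structure prior makes the score with $\alpha=1$ parsimonious and $\delta$-sensitive.*
2. *If $N\delta^2\ge C(n+\log N)$, that prior can be taken constant on equivalence classes.*
3. *If $N\delta^2\le cn$, no $\alpha$ and no prior constant on equivalence classes give both properties.*

*Proof.* The third claim follows from Theorem 3.10(d). For the others, put $g=\log(nN)$. Appendix A shows that, when $\alpha=1$,
$$\ell_u-r_ug\le\log\mathrm{BD}_u\le\ell_u.\tag{8}$$
Splitting a stage $u$ therefore raises the log BDepu by at most $r_ug$ more than it raises $\ell$. In a root pair, it raises the log BDepu by at least $\ell(\mathcal S^1)-\ell(\mathcal S^0)-6g$.

For the first claim, take the prior proportional to $\exp\sum_u(|u|-1)w(u)$, after adding $r_ug$ to each weight $w_s$, $s\in u$, in (6). For the second, take it proportional to $\exp(-(4n+2g)d(\mathcal S))$, and note that splitting $u$ raises $d$ by at least $r_u/2$.

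In each case the extra penalty covers the error in (8), so the parsimony proof of Lemma 3.7 applies. By Lemma 3.1, the scores are $\delta$-sensitive once $N\delta^2/800$ exceeds $288+18g$ and $8n+10g$ respectively. ∎

## 5. Discussion

Score equivalence makes a score indifferent to how a model is drawn. The drawing, however, determines how many stagings compete with the one being scored. A split of the two children of the root has no rivals, while the same hypothesis in another tree has exponentially many. Theorem 3.10 measures the cost of discarding this information. Parts (b) and (c) show that swap invariance alone is cheap, and that the large cost appears once invariance under resizes is added.

The bounds are worst-case statements, and they use score equivalence as Hughes et al. (2022) intend it, across all trees for a model. In particular, the first event of $\mathcal S_z^1$ is a function of several coordinates of the outcome. We make no claim about scores that are only required to agree across orderings of one fixed list of named variables. The scores in Lemma 3.9 serve to show that the bounds are tight, and are not proposed for practical use.

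For Bayesian model selection, Corollary 4.2 leaves a choice. A structure prior that depends on the event tree can meet both requirements with a sample size logarithmic in $n$, but it gives equivalent trees different posterior probabilities. A prior that keeps those probabilities equal needs a sample size at least linear in $n$, and no choice of the imaginary sample size avoids this.

## Appendix A. BDepu Calculations

In Example 1, the $Z_i$ are distinct with probability at least $1-190/4096$. We have $5\le a\le15$ with probability $1-2\cdot6196/2^{20}$. Both events therefore hold with probability above $0.94$.

The hyperparameters for $Y$ are $(1,1)$ in each stage of $\mathcal S_z^1$, and $(2,2)$ in $\mathcal S_z^0$. All other factors cancel, so
$$\frac{\mathrm{BDepu}(\mathcal S^1_z)}{\mathrm{BDepu}(\mathcal S^0_z)}=\frac{1}{(a+1)(21-a)}\cdot\frac{23!}{6\,(a+1)!\,(21-a)!}.$$
This is symmetric about $a=10$. It increases from about $2979$ at $a=5$ to about $22348$ at $a=10$.

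The upper bound in (8) holds because $\mathrm{BD}_u$ is an average of the stage likelihood. For the lower bound, $\alpha=1$ gives $a_{uk}\ge1/n$, and square-freeness gives $a_u\le1$. Hence
$$\frac{\Gamma(a_{uk}+N_{uk})}{\Gamma(a_{uk})}\ge\frac{N_{uk}!}{nN},\qquad\frac{\Gamma(a_u+N_u)}{\Gamma(a_u)}\le N_u!.$$
Finally, $\prod_kN_{uk}!/N_u!\ge e^{\ell_u}$, since a multinomial probability is at most one. Together these give $\mathrm{BD}_u\ge(nN)^{-r_u}e^{\ell_u}$.
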